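# Universality results for strong cone saddle points and their equilibrium reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong cone saddle points can be obtained by solving a strong vector equilibrium problem. We study which saddle points this method can miss. For continuous concave-convex functions with two criteria on compact convex metrizable sets, the sets of strong saddle points are, up to homeomorphism, exactly the nonempty Polish spaces, and the equilibrium problem may detect only one prescribed point. When both criteria are strictly concave-convex, we classify the possible pairs of solution sets. For zero-sum matrix games with an unrestricted finite number of criteria, the sets of missed saddle points are, up to affine isomorphism, exactly the bounded semialgebraic sets. Matrix games with two criteria already realize the homotopy type of every nonempty finite complex, and it is NP-hard to decide whether such a game has a missed saddle point.

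**Keywords:** strong cone saddle points, strong vector equilibrium problems, games with vector payoffs, solution sets, universality

**AMS Subject Classification:** 90C47; 90C29; 91A05; 14P10

## 1 Introduction

Equilibrium problems are a standard tool for proving that saddle points exist. Given a set $A$, a vector space $Z$ ordered by a pointed convex cone $C$, and $\varphi:A\times A\to Z$, the *strong vector equilibrium problem* reads

$$\text{find } \bar a\in A \text{ such that } \varphi(\bar a,b)\notin -C\setminus\{0\} \text{ for all } b\in A. \qquad (VEP)$$

For $f:X\times Y\to Z$, the *strong saddle point problem* reads

$$\text{find } (\bar x,\bar y)\in X\times Y \text{ such that } f(\bar x,\bar y)\in \operatorname{Max} f(X,\bar y)\cap \operatorname{Min} f(\bar x,Y), \qquad (SP)$$

where Max and Min denote the sets of maximal and minimal elements with respect to $C$. The two problems are linked by the choice

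$$A=X\times Y,\qquad \varphi\big((x,y),(x',y')\big)=f(x,y')-f(x',y). \tag{1}$$

We write $S(f)$ for the solution set of $(SP)$ and $V(f)$ for that of $(VEP)$ with the data (1).

For a real-valued concave-convex function, these sets coincide and are convex. In the vector case, Bigi, Capătă and Kassay [2, Proposition 4.1] observed that $V(f)\subseteq S(f)$, and they obtained strong saddle points by proving that $V(f)$ is nonempty. They also showed, by means of a discontinuous function, that the inclusion can be strict. This suggests the following question: *under continuity and convexity assumptions, which saddle points can the equilibrium reformulation miss?*

One might expect convexity to leave little room. Indeed, the bifunction (1) is monotone, and connectedness theorems are available for various solution sets of monotone vector problems (see for instance [10, 15]). Less is known about $S(f)$. For matrix games, Shapley [20] described its elements through a pair of weight vectors, one for each player (see also [5]). Borm, Vermeulen and Voorneveld [4] showed that the equilibrium set of a two-person multicriteria game need not be a finite union of polytopes.

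Our answers are closest in spirit to the universality theorems for Nash equilibria. These realize algebraic varieties as sets of totally mixed equilibria [6], compact connected semialgebraic sets as components up to homeomorphism [1], and compact semialgebraic sets as projections of equilibrium sets [16, 21]. They rely on games with at least three players. Here there are two players and the game is zero-sum. Moreover, Theorems 3.1 and 4.1 give affine copies of the prescribed sets, which need not be closed. To our knowledge, no such realization theorem was available for cone saddle points.

Section 2 fixes the setting and recalls the scalarization of both problems. Section 3 characterizes the saddle sets of continuous concave-convex functions and, for two strictly concave-convex criteria, the pairs $(S(f),V(f))$. Section 4 characterizes the sets $S(f)\setminus V(f)$ of matrix games. Section 5 deals with matrix games with two criteria and with the complexity of deciding whether $S(f)=V(f)$.

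## 2 Preliminaries

Throughout, $X$ and $Y$ are nonempty compact convex subsets of metrizable topological vector spaces, $Z=\mathbb R^m$, $C=\mathbb R^m_+$, and $f$ is continuous. The components of $f$ are called *criteria*. The unit simplex of $\mathbb R^k$ is denoted by $\Delta_k$, and the set of its points with positive coordinates by $\Delta_k^\circ$. Two sets in Euclidean spaces are *affinely isomorphic* if an affine bijection between their affine hulls maps one onto the other. We write $c^+=\max\{c,0\}$.

**Definition 2.1** *The function $f$ is said to be*

*(i) (strictly) concave-convex if each criterion is (strictly) concave in $x$ and (strictly) convex in $y$;*

*(ii) a matrix game if $X=\Delta_p$, $Y=\Delta_q$ and $f(x,y)=\sum_{i,j}x_iy_jF_{ij}$ with $F_{ij}\in\mathbb R^m$.*

If $f$ is concave-convex, then $S(f)\ne\emptyset$ by [2, Theorem 4.1].

Given $\lambda,\mu\in\Delta_m$, let $E(\lambda,\mu)$ be the set of pairs $(x,y)$ such that $x$ maximizes $\lambda\cdot f(\cdot,y)$ and $y$ minimizes $\mu\cdot f(x,\cdot)$. The next lemma is standard. For matrix games, its first formula is Shapley's theorem [20].

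**Lemma 2.1** *Let $\Lambda=\Delta_m$ if $f$ is strictly concave-convex, and $\Lambda=\Delta_m^\circ$ if $f$ is a matrix game. In either case,*

$$S(f)=\bigcup_{\lambda,\mu\in\Lambda}E(\lambda,\mu),\qquad V(f)=\bigcup_{\lambda\in\Lambda}E(\lambda,\lambda).$$

**Proof.** The Pareto minimizers of $m$ strictly convex functions on a convex set are exactly the minimizers of their weighted sums with weights in $\Delta_m$. One implication follows by separation and the other by uniqueness of minimizers. For affine functions on a polytope, the same holds with weights in $\Delta_m^\circ$ [13]. Applying this to $-f(\cdot,y)$ and $f(x,\cdot)$ gives the first formula.

Since $\varphi(a,a)=0$, a point $a$ belongs to $V(f)$ if and only if it is a Pareto minimizer of $\varphi(a,\cdot)$. Moreover, $a$ minimizes $\lambda\cdot\varphi(a,\cdot)$ if and only if $a\in E(\lambda,\lambda)$. The second formula follows. □

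Thus, in these two cases, $(VEP)$ misses the saddle points at which the players have to use different weights. This already happens in $2\times2$ games.

**Example 2.1** Let $X=Y=[0,1]$, $k>1$ and

$$f(x,y)=(y-x)(1,1)+kxy\,(1,-1).$$

The slope in $x$ is $(ky-1,-ky-1)$. Hence only $x=0$ is efficient when $y\le 1/k$, while every $x$ is efficient when $y>1/k$. The other player is in the same position, so

$$S(f)=\{(0,0)\}\cup(1/k,1]^2.$$

On the other hand, $\varphi((x,y),(0,0))=-(x+y)(1,1)$ and $\varphi$ is antisymmetric, so $V(f)=\{(0,0)\}$.

Our constructions with two criteria transfer to every closed convex pointed cone with nonempty interior in a Hausdorff topological vector space of dimension at least two. Indeed, a two-dimensional subspace through an interior point meets such a cone in a linear copy of $\mathbb R^2_+$.

## 3 Saddle points of concave-convex functions

We begin with a necessary condition on $S(f)$, which turns out to be the only one.

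**Proposition 3.1** *If $f$ is concave-convex, then $S(f)$ is a nonempty $G_\delta$ subset of $X\times Y$.*

**Proof.** Nonemptiness was recalled above. Let $D_k=\{c\in C\mid \|c\|\ge 1/k\}$. Consider the pairs $(x,y)$ for which $f(x',y)-f(x,y)\in D_k$ for some $x'$, or $f(x,y)-f(x,y')\in D_k$ for some $y'$. By compactness, they form a closed set. The union of these sets over $k\in\mathbb N$ is the complement of $S(f)$. □

**Theorem 3.1** *Let $H$ be $\mathbb R^n$ with $n\ge1$, or $\ell^2$. Let $P\subseteq H$ be a relatively compact $G_\delta$ set and $p\in P$. Then there exist compact convex sets $X\subseteq H$ and $Y\subseteq H\times\mathbb R$, a continuous concave-convex function $f:X\times Y\to\mathbb R^2$, and an affine topological embedding $\iota:H\to H\times H\times\mathbb R$ such that*

$$S(f)=\iota(P),\qquad V(f)=\{\iota(p)\}.$$

**Proof.** After a translation and a dilation, we may assume that $p=0$ and that $P$ lies in the ball of radius $1/4$. Let $X$ be the closed convex hull of $P$ and a point of norm $1/2$. This set is compact, and $X\setminus P$ is the union of an increasing sequence of nonempty compact sets $K_k$. For $u\in X$ and $z\in[0,1]$, put

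$$\eta(u,z)=\sum_{k\ge1}2^{-k-1}\operatorname{dist}(u,K_k)^2\,(z-1/k)^+ .$$

The function $\eta$ is continuous, and it is convex and nondecreasing in $z$, with $\eta(u,0)=0$. Since $\operatorname{diam}X\le1$, the function $\eta(\cdot,z)$ is Lipschitz with constant $z$. Since $\operatorname{dist}(u,K_k)^2-\|u\|^2$ is an infimum of affine functions, $\eta(u,z)-\frac12\|u\|^2$ is concave in $u$. Furthermore:

- if $u\in P$, then $\eta(u,z)>0$ for all $z>0$;
- if $u\in K_k$, then $\eta(u,z)=0$ for all $z\le1/k$.

Let $Y=X\times[0,1]$ and define $f=(g,h)$ by

$$\begin{aligned}
g(u;v,z)&=-\tfrac12\|u\|^2+\|v\|^2+\tfrac12z^2+(1-z)\langle u,v\rangle,\\
h(u;v,z)&=-\|u\|^2+\tfrac12\|v\|^2-\langle u,v\rangle+\eta(u,z).
\end{aligned}$$

Both functions are concave in $u$, and $h$ is convex in $(v,z)$. So is $g$, because the form $\|v\|^2+\frac12z^2-z\langle u,v\rangle$ is positive definite when $\|u\|\le1/2$. We show that $\iota(u)=(u;u,0)$ has the required properties.

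*Step 1.* Let $u\in P$. Then $u$ is the only maximizer of $g(\cdot\,;u,0)$, and $(u,0)$ is the only minimizer of $h(u;\cdot)$. Hence $\iota(u)\in S(f)$.

*Step 2.* Let $(u;v,z)\in S(f)$ and $c=\langle u,v\rangle$. We have $z\le c^+$, since otherwise lowering $z$ to $c^+$ would decrease $g$ without increasing $h$.

Replacing $v$ by $(1-\varepsilon)v$ changes $g$ and $h$, up to $O(\varepsilon^2)$, by

$$-\varepsilon\big(2\|v\|^2+(1-z)c\big)\quad\text{and}\quad-\varepsilon\big(\|v\|^2-c\big).$$

These cannot both be negative. Therefore

$$v\neq0\ \Longrightarrow\ c\le-2\|v\|^2\ \text{ or }\ c\ge\|v\|^2. \tag{2}$$

Replacing $u$ by $(1-\varepsilon)u$ changes $g$ by $\varepsilon(\|u\|^2-(1-z)c)$ and $h$ by at least $\varepsilon(2\|u\|^2+c-z\|u\|)$, again up to $O(\varepsilon^2)$. These cannot both be positive. As $z\|u\|\le c^+/2$, we get

$$u\ne0\ \Longrightarrow\ c\le-2\|u\|^2\ \text{ or }\ (1-z)c\ge\|u\|^2. \tag{3}$$

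If $c=0$, then $z=0$, and (2), (3) give $u=v=0$. If $c<0$, they give $c^2\ge4\|u\|^2\|v\|^2>0$, which contradicts the Cauchy–Schwarz inequality. If $c>0$, they give

$$\|u-v\|^2=\|u\|^2+\|v\|^2-2c\le-zc,$$

so $u=v$ and $z=0$. In this last case $u\in P$, since otherwise a small increase of $z$ would decrease $g$ and leave $h$ unchanged. Thus $S(f)=\iota(P)$.

*Step 3.* For $a=(u;v,z)\ne0$ we have

$$\varphi(a,0)=-\Big(\tfrac12\|u\|^2+\|v\|^2+\tfrac12z^2,\ \ \|u\|^2+\tfrac12\|v\|^2+\eta(0,z)\Big)\in-C\setminus\{0\}.$$

Since also $\varphi(0,a)=-\varphi(a,0)\in C$, we conclude that $V(f)=\{0\}$. □

Polish spaces are precisely the spaces homeomorphic to $G_\delta$ subsets of the Hilbert cube [14]. Hence we obtain a complete topological description.

**Corollary 3.1** *A topological space is homeomorphic to $S(f)$ for some concave-convex $f$ if and only if it is a nonempty Polish space. Two criteria suffice, and $V(f)$ can be required to consist of any one prescribed point.*

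Notice that $\iota(p)$ is a saddle point of each criterion separately, that is, an ideal saddle point as studied in [11]. In vector optimization, an ideal optimum excludes all other efficient values. Theorem 3.1 shows that an ideal saddle point puts no topological restriction on the set of strong saddle points.

Under strict assumptions, $S(f)$ and $V(f)$ can be classified together. By an *arc* we mean a space homeomorphic to $[0,1]$.

**Theorem 3.2** *Let $K$ be a topological space and $L\subseteq K$. The following conditions are equivalent:*

*(i) there are a strictly concave-convex $f$ with two criteria and a homeomorphism of $K$ onto $S(f)$ that maps $L$ onto $V(f)$;*

*(ii) $K$ is compact and metrizable, and $L$ is a point or an arc.*

*If they hold, $f$ can be chosen of class $C^\infty$ and strongly concave-convex. If in addition $K\subseteq\mathbb R^n$, one can take $X=Y\subseteq\mathbb R^{n+1}$.*

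**Proof.** We identify $\lambda\in[0,1]$ with the weight $(\lambda,1-\lambda)$.

Assume (i). By Lemma 2.1, $S(f)$ is a projection of the compact set $\{(\lambda,\mu,a)\mid a\in E(\lambda,\mu)\}$, so it is compact. By the minimax theorem [8] and strictness, $E(\lambda,\lambda)$ consists of one point $a(\lambda)$. The map $a(\cdot)$ has a closed graph and is therefore continuous. Its fibres are intervals, because the saddle point inequalities are affine in $\lambda$. A Hausdorff image of $[0,1]$ under a continuous map with connected fibres is a point or an arc [18, Chapter VIII]. Thus (ii) holds.

Now assume (ii). We proceed in three steps.

*Step 1: construction.* Embed $K$ in $H=\ell^2$, or take $H=\mathbb R^n$ if $K\subseteq\mathbb R^n$. Let $T=\{1\}$ if $L$ is a point and $T=[1/2,1]$ otherwise. Choose a homeomorphism $\gamma:T\to L$ and extend $\gamma^{-1}$ to a continuous map $\pi:K\to T$ by Tietze's theorem. For every $\varepsilon>0$, the map

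$$k\mapsto\big(\pi(k),\ \varepsilon(k-\gamma(\pi(k)))\big)$$

is an embedding. We may therefore assume that

$$L=T\times\{0\}\subseteq K\subseteq T\times B,$$

where $B\subseteq H$ is compact, convex and contained in the ball of radius $\rho=1/25$.

Choose a $C^\infty$ function $\psi:\mathbb R\times H\to[0,1]$ with zero set $K$ whose first and second derivatives have norm at most $1$. To obtain it, write the complement of $K$ as a countable union of open balls and add their bump functions with sufficiently small positive coefficients.

Let $X=Y=T\times B$, write $x=(r,u)$ and $y=(t,v)$, and put $\kappa(y)=2/t-1-\psi(y)$. On $Y$ we have

$$0\le\kappa\le3,\qquad\|\kappa'\|\le9,\qquad\|\kappa''\|\le33.$$

Define $f=(g,h)$ by

$$\begin{aligned}
g(x,y)&=-(r-1)^2+\tfrac12(t-r)^2-\tfrac12\|u\|^2+6\|v\|^2+\kappa(y)\langle u,v\rangle,\\
h(x,y)&=-r^2+\tfrac12(t-r)^2-\tfrac12\|u\|^2+\tfrac12\|v\|^2-\langle u,v\rangle.
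\end{aligned}$$

Both Hessians in $x$ equal $-I$. The Hessian of $h$ in $y$ is $I$, and that of $g$ is at least $(1-33\rho^2-18\rho)I\ge I/5$. Hence $f$ is strongly concave-convex. Notice that the only minimizer of $h(x,\cdot)$ is $y=x$.

Let $\Pi$ denote the metric projection. The maximizer of $\lambda g(\cdot,y)+(1-\lambda)h(\cdot,y)$ is given by

$$r=\Pi_T(2\lambda-t),\qquad u=\Pi_B(sv), \tag{4}$$

where

$$s=\lambda\kappa(y)-(1-\lambda)=1+\frac{2(\lambda-t)}{t}-\lambda\psi(y)\in[-1,3].$$

*Step 2: $S(f)=\{(k,k)\mid k\in K\}$.* If $k=(t,v)\in K$, then (4) shows that $(k,k)\in E(t,0)$.

Conversely, let $(x,y)\in E(\lambda,\mu)$ and $c=\langle u,v\rangle$. Since $0\in B$, formula (4) gives $\|u\|^2\le sc$. Consequently $\|u\|\le|s|\|v\|$, and

$$|c|\le3\|v\|^2,\qquad c\le s^+\|v\|^2. \tag{5}$$

If $r<1$, then $2\lambda-t\le r$. If $r=1$, then $\lambda\le r$. In both cases $\lambda-t\le|r-t|$, so

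$$s\le1+4|r-t|-\lambda\psi(y). \tag{6}$$

The derivative of $\mu g(x,\cdot)+(1-\mu)h(x,\cdot)$ at $y$ is nonnegative in the feasible directions $(r-t,0)$ and $(0,-v)$. The first direction yields

$$|r-t|\le9\mu|c|\le9\mu\rho^2. \tag{7}$$

The second yields

$$\mu\Big[12\|v\|^2+c\big(\kappa(y)+\langle\nabla_v\kappa(y),v\rangle\big)\Big]+(1-\mu)\Big[\|v\|^2-c\Big]\le0.$$

By (5), the first bracket is at least $(12-3(3+9\rho))\|v\|^2\ge\|v\|^2$. By (5)–(7), the second is at least $-36\mu\rho^2\|v\|^2$. Therefore $\mu(1-36\rho^2)\|v\|^2\le0$, so $v=0$ or $\mu=0$.

If $v=0$, then $u=0$ by (4) and $r=t$ by (7). Hence $x=y\in L$.

If $v\ne0$, then $\mu=0$, so $y=x$. Now $\|u\|^2\le sc$ forces $s\ge1$, and in particular $\lambda>0$. Inequality (6) then gives $\psi(y)=0$, that is, $y\in K$.

*Step 3: $V(f)=\{(k,k)\mid k\in L\}$.* Given $\lambda\in[0,1]$, let $k=(\Pi_T(\lambda),0)$. By (4), $k$ is the best reply to $k$ for the weight $\lambda$. It also minimizes both $g(k,\cdot)$ and $h(k,\cdot)$. Thus $E(\lambda,\lambda)=\{(k,k)\}$, and Lemma 2.1 completes the proof. □

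## 4 Saddle points of matrix games

For a matrix game, $S(f)$ and $V(f)$ are semialgebraic by the Tarski–Seidenberg theorem (see [3] for the facts on semialgebraic sets used below). We show that their difference is subject to no restriction other than boundedness. The first step is to describe a given set through the existence of suitable weights.

**Definition 4.1** *A set $P\subseteq\Delta_p$ is $d$-representable if there are finitely many vectors $G_{ik}\in\mathbb R^d$ such that*

$$P=\Big\{x\in\Delta_p\ \Big|\ \text{there is }\nu\in\Delta_d^\circ\text{ with }\sum_{i=1}^px_i\,\nu\cdot G_{ik}\ge0\text{ for all }k\Big\}.$$

The $1$-representable sets are the polytopes contained in $\Delta_p$, including the empty one. The next lemma combines two familiar devices: homogenization of a disjunction and linearization of monomials.

**Lemma 4.1** *Every semialgebraic set $P\subseteq\Delta_p$ is $d$-representable for some $d$.*

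**Proof.** Write $P$ as a finite union of sets

$$P_r=\{x\in\Delta_p\mid a_r(x)=0,\ b_{rl}(x)>0\text{ for all }l\},$$

with finitely many polynomials $a_r,b_{rl}$ of degree at most $D$. A point $x\in\Delta_p$ belongs to $P$ if and only if the following system in the real unknowns $\theta_r,\tau_r$ is solvable:

$$\theta_r\ge\tau_r\ge0,\qquad\sum_r\tau_r\ge1,\qquad\theta_ra_r(x)=0,\qquad\theta_rb_{rl}(x)\ge\tau_r. \tag{8}$$

Indeed, in any solution some $\tau_r$ is positive, and then $x\in P_r$. Conversely, if $x\in P_r$, take $\tau_r=1$, $\theta_r$ large, and all other unknowns zero.

For multi-indices $|\alpha|\le D$, introduce unknowns $\theta_{r,\alpha}$ subject to

$$\theta_{r,0}=\theta_r,\qquad\theta_{r,\alpha+e_i}=x_i\theta_{r,\alpha}\quad(|\alpha|<D,\ 1\le i\le p),$$

where $e_i$ is the $i$-th unit vector. These equations say that $\theta_{r,\alpha}=\theta_rx^\alpha$. Substitute them in (8) and write each equation as two inequalities. We obtain a finite system of non-strict linear inequalities in an unknown vector $\zeta$, with coefficients affine in $x$.

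Now write $\zeta=(\nu'-\nu'')/\nu_0$, where all coordinates of $\nu=(\nu_0,\nu',\nu'')$ are positive, and multiply the inequalities by $\nu_0$. The system becomes linear and homogeneous in $\nu$, so $\nu$ can be normalized. Since affine functions on $\Delta_p$ are restrictions of linear ones, it has the required form. □

The next result is the main construction of this section. The game has four levels of strategies. As soon as one player puts any probability outside the top level, successive dominations drive both players to the bottom level.

**Proposition 4.1** *Let $P\subseteq\Delta_p$ and $Q\subseteq\Delta_q$ be $d$-representable, and let $M$ be a $p\times q$ matrix with entries in $[0,1]$. Then there is a matrix game $f$ with $d+1$ criteria such that $V(f)$ is a singleton and $S(f)\setminus V(f)$ is affinely isomorphic to*

$$\{(x,y)\in P\times Q\mid x^TMy=0\}.$$

**Proof.** Let $G_{ik}$ and $G'_{jl}$ represent $P$ and $Q$. By scaling, we may assume that all their coordinates have modulus at most $1/4$. By adding trivial inequalities, we may assume that $G_{i0}=G'_{j0}=0$ for all $i,j$. We view these vectors in $\mathbb R^{d+1}$ by giving them first coordinate $0$.

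Put $e=(1,\dots,1)$ and $w=(1,-1,\dots,-1)$ in $\mathbb R^{d+1}$. Each player has one strategy of level 0 and one of level 1. At level 2, rows are indexed by $l$ and columns by $k$. At level 3, rows are indexed by $i\le p$ and columns by $j\le q$. The entries are

$$\begin{array}{c|cccc}
 &0&1&2\ (k)&3\ (j)\\\hline
0&0&e&2e&2e-w\\
1&-e&0&4e&4e-4w\\
2\ (l)&-2e&-4e&3w&2w-G'_{jl}\\
3\ (i)&-2e-w&-4e-4w&2w+G_{ik}&(2-M_{ij})w
\end{array}$$

Given $\lambda,\mu\in\Delta_{d+1}^\circ$, put $s=\lambda\cdot w$ and $t=-\mu\cdot w$, so that $s,t\in(-1,1)$. In the table, the coefficients of $e$ are skew-symmetric and those of $w$ are symmetric. Hence any argument about the row player's payoff $\lambda\cdot f$ applies to the column player's payoff $-\mu\cdot f$, with $(\lambda,s,G,G',M)$ replaced by $(\mu,t,G',G,M^T)$.

Let $o$ be the pair of strategies of level 0. It belongs to every $E(\lambda,\mu)$. In Steps 1 and 2, let $(x,y)\in E(\lambda,\mu)$.

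*Step 1.* Suppose that neither player uses level 3. On columns of levels 0, 1 and 2, row 1 exceeds each row of level 2 by $1$, $4$ and $4-3s$, respectively. Thus the row player does not use level 2, and by symmetry neither does the column player. On columns 0 and 1, row 0 exceeds row 1 by $1$. Using symmetry again, we get $(x,y)=o$.

*Step 2.* Suppose that some player uses level 3. By symmetry, we may assume that $x$ uses a row $i$ of that level. On the four levels of columns, row 0 exceeds row $i$ by

$$2+s,\qquad5+4s,\qquad2-2s-\lambda\cdot G_{ik},\qquad2-(3-M_{ij})s.$$

All these numbers are positive if $s\le1/2$. Hence $s>1/2$. The row of level 2 with $l=0$ exceeds row $i$ by

$$s,\qquad4s,\qquad s-\lambda\cdot G_{ik},\qquad sM_{ij}.$$

The first three numbers are positive and the last is nonnegative. Therefore $y$ is supported on level 3 and $\sum_jM_{ij}y_j=0$.

By symmetry, $t>1/2$ and $x$ is supported on level 3 as well. Regarding $x,y$ as elements of $\Delta_p,\Delta_q$, we have $x^TMy=0$ and $f(x,y)=2w$. Since no row of level 2 is better than $x$,

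$$\sum_jy_j\,\lambda\cdot G'_{jl}\ge0\quad\text{for all }l.$$

Thus $y\in Q$, and likewise $x\in P$. Finally, $\lambda\cdot w>0>\mu\cdot w$, so $\lambda\ne\mu$. Together with Step 1 and Lemma 2.1, this gives $V(f)=\{o\}$.

*Step 3.* Conversely, take $(x,y)\in P\times Q$ with $x^TMy=0$, and place both strategies on level 3. Let $\nu,\nu'\in\Delta_d^\circ$ witness $x\in P$ and $y\in Q$, respectively. Set

$$\lambda=\big(\tfrac78,\tfrac18\nu'\big),\qquad\mu=\big(\tfrac18,\tfrac78\nu\big),$$

so that $s=t=3/4$. Against $y$, rows 0 and 1 earn $5/4$ and $1$, all other rows earn at most $3/2$, and $x$ earns $3/2$. The same holds for the column player. Hence $(x,y)\in E(\lambda,\mu)\subseteq S(f)$. □

**Theorem 4.1** *For a set $P\subseteq\mathbb R^n$, the following conditions are equivalent:*

*(i) $P$ is bounded and semialgebraic;*

*(ii) $P$ is affinely isomorphic to $S(f)\setminus V(f)$ for some matrix game $f$;*

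*(iii) condition (ii) holds with a game for which $(VEP)$ has exactly one solution.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by the remark at the beginning of this section. If (i) holds, an injective affine map carries $P$ into $\Delta_{n+1}$. By Lemma 4.1, its image is $d$-representable for some $d$. Proposition 4.1 with $Q=\Delta_1$ and $M=0$ gives (iii). □

The number of criteria in Theorem 4.1 cannot be bounded independently of $P$. By the next result, a round sphere of dimension $n$ requires at least $(n+2)/3$ of them.

**Proposition 4.2** *Let $f$ be a matrix game with $m$ criteria. If $S(f)\setminus V(f)$ contains no nondegenerate segment, then its dimension is at most $3m-2$.*

**Proof.** Fix $\lambda,\mu\in\Delta_m^\circ$. Prescribe a set of rows and a set of columns, and require that they contain the supports of $x,y$ and consist of best replies. These conditions are linear in $(x,y)$. Thus $E(\lambda,\mu)$ is a finite union of polytopes, and hence of relative interiors of polytopes.

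Suppose that one of these relative interiors has dimension greater than $m$ and contains a point $a\notin V(f)$. Choose $b$ with $\varphi(a,b)\in-C\setminus\{0\}$. The map $\varphi(\cdot,b)$ is affine with values in $\mathbb R^m$, so it is constant on a nondegenerate segment through $a$ in $E(\lambda,\mu)$. This segment lies in $S(f)\setminus V(f)$, a contradiction.

Therefore $\dim(E(\lambda,\mu)\setminus V(f))\le m$. The semialgebraic set

$$\{(\lambda,\mu,a)\mid\lambda,\mu\in\Delta_m^\circ,\ a\in E(\lambda,\mu)\setminus V(f)\}$$

then has dimension at most $2(m-1)+m$, and it projects onto $S(f)\setminus V(f)$. □

## 5 Matrix games with two criteria

Although two criteria do not produce all affine shapes, they produce all homotopy types. The next theorem concerns the whole saddle set. Its proof encodes a complex by an incidence relation, an idea that goes back to Dowker [7].

**Theorem 5.1** *For every nonempty finite simplicial complex $\mathcal K$, there is a matrix game $f$ with two criteria and integer entries such that $S(f)$ is homotopy equivalent to $\mathcal K$, while $V(f)$ is contractible.*

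**Proof.** Index the rows by the vertices of $\mathcal K$ and the columns by its nonempty simplices. Let $M_{ij}=0$ if $i\in j$, and $M_{ij}=1$ otherwise. Fix a vertex $i_0$. Replace its row by two copies $i^+,i^-$, and replace the column $\{i_0\}$ by two copies $j^+,j^-$.

Let $U$ be $M$ with the rows $i^\pm$ set to zero, and let $W$ be $M$ with the columns $j^\pm$ set to zero. Then $M\le U+W\le2M$. Put $\alpha_{i^\pm}=\pm3$ and $\beta_{j^\pm}=\pm3$, with all other $\alpha_i,\beta_j$ equal to zero, and define

$$F_{ij}=(U_{ij}+\beta_j)(-2,1)+(W_{ij}+\alpha_i)(-1,2).$$

Write the positive weights as $\lambda=\frac13(2-\theta,1+\theta)$ and $\mu=\frac13(1+\theta',2-\theta')$, with $\theta,\theta'\in(-1,2)$. Up to terms that do not depend on the player's own choice, the payoffs $\lambda\cdot F_{ij}$ and $-\mu\cdot F_{ij}$ are

$$-U_{ij}+\theta(U_{ij}+W_{ij}+\alpha_i),\qquad-W_{ij}+\theta'(U_{ij}+W_{ij}+\beta_j).$$

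Row $i^+$ is strictly dominant if $\theta>0$, and row $i^-$ is strictly dominant if $\theta<0$. If $\theta=0$, the best replies to $y$ are exactly the $x$ with $x^TUy=0$, and these include $i^\pm$. The same reasoning applies to columns. Lemma 2.1 therefore yields

$$S(f)=\{(x,y)\mid x^TUy=x^TWy=0\}=\{(x,y)\mid x^TMy=0\}.$$

The condition $\lambda=\mu$ means $\theta+\theta'=1$. Hence $V(f)$ is the union of the segment $[i^-,i^+]\times\{j^+\}$ and the simplex $\{i^+\}\times\{y\mid(Wy)_{i^+}=0\}$. They share the point $(i^+,j^+)$, so $V(f)$ is contractible.

For each vertex $i$, let $O_i$ be the open subset of $S(f)$ on which $x$ gives positive probability to $i$ or to a copy of it. These sets cover $S(f)$. For a nonempty set $\sigma$ of vertices, $\bigcap_{i\in\sigma}O_i$ is nonempty exactly when $\sigma\in\mathcal K$.

Each nonempty intersection is contractible. Indeed, at any of its points, $y$ is supported on simplices containing $\sigma$. We can first move $x$ linearly to the barycentre of $\sigma$, using $i^+$ for $i_0$, and then move $y$ linearly to a fixed column containing $\sigma$. Both moves stay in the intersection. By the nerve theorem [12, Corollary 4G.3], $S(f)$ is homotopy equivalent to the nerve of this cover, which is $\mathcal K$. □

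Since semialgebraic sets have the homotopy type of finite complexes, additional criteria give no further homotopy types. We do not determine which homeomorphism types occur for the whole saddle set of a matrix game.

The missed saddle points of a zero-sum game with two criteria can also reproduce the equilibria of an arbitrary bimatrix game.

**Corollary 5.1** *For every bimatrix game $(U,W)$, there is a matrix game $f$ with two criteria such that $V(f)$ is a singleton and $S(f)\setminus V(f)$ is affinely isomorphic to*

$$\{(x,y,x^TUy,x^TWy)\mid(x,y)\text{ is a Nash equilibrium of }(U,W)\}.$$

**Proof.** We may assume that $U,W$ are $p\times q$ matrices with entries in $[0,1]$. Following the usual complementarity formulation (see [17]), consider the polytopes

$$\{(x,\beta)\in\Delta_p\times[0,1]\mid W^Tx\le\beta\mathbf 1\},\qquad\{(y,\alpha)\in\Delta_q\times[0,1]\mid Uy\le\alpha\mathbf 1\}.$$

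A point of their product is a Nash equilibrium with payoffs $\alpha,\beta$ if and only if

$$x^T(\alpha\mathbf 1-Uy)+(\beta\mathbf 1-W^Tx)^Ty=0. \tag{9}$$

Embed the two polytopes affinely in unit simplices by

$$(x,\beta)\mapsto\frac{(x,\ \beta\mathbf 1-W^Tx,\ *)}{q+1},\qquad(y,\alpha)\mapsto\frac{(y,\ \alpha\mathbf 1-Uy,\ *)}{p+1},$$

where the last coordinate makes the sum equal to $1$. The images are $1$-representable. In the new variables, (9) is a bilinear equation with coefficients in $\{0,1\}$. Proposition 4.1 now applies with $d=1$. □

Finally, we consider how hard it is to recognize the games for which the reformulation misses something. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

**Corollary 5.2** *For matrix games with rational entries, deciding whether $S(f)\neq V(f)$ is NP-hard when there are two criteria, and $\exists\mathbb R$-complete when the number of criteria is part of the input.*

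**Proof.** It is NP-hard to decide whether a bimatrix game has a Nash equilibrium in which both payoffs reach a given threshold [9]. Adding the corresponding bounds on $\alpha,\beta$ to the polytopes in the preceding proof gives a polynomial reduction to our problem with two criteria.

By Lemma 2.1, $S(f)\ne V(f)$ holds if and only if there exist positive weights $\lambda,\mu$, a point $a\in E(\lambda,\mu)$, and $b\in X\times Y$ with $\varphi(a,b)\in-C\setminus\{0\}$. This is an existential formula of polynomial size, so the problem belongs to $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether a system of quadratic equations with integer coefficients has a solution in the closed unit ball [19]. Map the ball affinely into a simplex. Taking sums of squares and treating the open ball and the sphere separately, we can write the solution set as a union of two sets $P_r$ as in Lemma 4.1, with $D=4$. For fixed $D$, the constructions of Lemma 4.1 and Proposition 4.1 take polynomial time. The resulting game satisfies $S(f)\ne V(f)$ exactly when the system has a solution in the ball. □
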